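\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\title{On Reward Transferability under Arbitrary Obstacles:\\ A Constant Number of Actions Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reward learned by inverse reinforcement learning transfers to all dynamics when the demonstrations determine it stably up to a constant. Zhang, Zhou and Zhou proposed to study this question under a Dirichlet prior on the unknown transitions. They left open environments with many obstacles, and state-action rewards learned from several experts. We settle both cases. There is an absolute constant $m_0$ such that, on \textbf{every connected maze with two-way passages}, $m_0$ actions make reward recovery polynomially well conditioned. No assumption is made on degrees, expansion or the number of obstacles. The result covers one expert with a state-only reward and two experts with a state-action reward, and it gives polynomial sample complexity for transfer to all dynamics. For one expert and bounded degree, the exact threshold is three actions: with two, a corridor of $n$ states already needs $e^{\Omega(\sqrt n)}$ samples. If one-way passages are allowed, the worst case is $e^{\Theta(\log^2 n)}$ for every fixed number of actions above two. The main tool is a dimension-free inequality $\E M^{-1}\preceq C(\E M)^{-1}$ for Gram matrices of stratified log-concave samples, which needs no logarithmic oversampling.
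\end{abstract}

\noindent{\it Keywords:} Inverse reinforcement learning, random matrix theory, smallest singular value, reward transfer, electrical networks

\section{Introduction}
Inverse reinforcement learning (IRL) infers a reward from an expert's behavior, so that the reward can be optimized again after the dynamics change. This is the purpose of adversarial IRL (AIRL) \citep{fu}. With exact data, identifiability up to a constant is decided by rank conditions \citep{cao,rolland}. With finitely many demonstrations, the same linear systems must also be well conditioned, and existing guarantees take this conditioning as a parameter \citep{sk}. They do not say whether it is polynomial or exponential in the number of states.

\citet{zzz} suggested drawing the unobserved transitions from a flat Dirichlet prior, encoding known obstacles as zeros, and applying random matrix theory (RMT). Their analysis treats obstacles as a low-rank perturbation of a dense matrix. In an actual maze nearly every entry of every row is zero. They ask for priors of higher rank, and for a treatment of state-action rewards with several experts. The underlying question is: \textbf{For which obstacle patterns, and with how many actions, does reward transfer remain robust as the state space grows?}

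Let $n$ be the number of states, $m$ the number of actions, and $d$ the largest number of possible successors of a state. At each state the expert's policy reveals $m-1$ linear measurements of the value function. When $m<d$, these do not determine the value function even locally, so errors can be amplified from one state to the next. We measure the total amplification by a condition number $\cK$, which determines the sample complexity of transfer up to polynomial factors in the single-expert case (Proposition \ref{prop:samples}). Under the flat Dirichlet prior, the following bounds hold for one expert with probability arbitrarily close to one.

\begin{center}
\begin{tabular}{llll}
\toprule
Obstacle pattern & Actions & Condition number & \\
\midrule
any two-way pattern & $m\ge m_0$ & $O(dn^2)$ & Theorem \ref{thm:main}\\
any two-way pattern & $m\ge3$ & $n^{O(\log d)}$ & Theorem \ref{thm:few}\\
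a two-way corridor & $m=2$ & $e^{\Omega(\sqrt n)}$ & Theorem \ref{thm:lower}\\
worst pattern with one-way passages & fixed $m\ge3$ & $e^{\Theta(\log^2n)}$ & Theorems \ref{thm:few}, \ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{center}

The upper bounds also hold for two experts sharing a state-action reward, with four actions in place of three.

The first row is our main result. Its proof has two new ingredients. One is a general bound on the expected inverse of a random Gram matrix (Theorem \ref{thm:inverse}). It rests on the observation that the best of a constant number of independent log-concave samples is at least as good as one determinant-biased sample. The other is a deterministic statement about electrical networks (Lemma \ref{lem:balance}): the states of any two-way maze can be reweighted so that each has bounded leverage, while all effective resistances remain $O(n^2)$.

After reviewing earlier work in Section \ref{sec:related} and fixing the model in Section \ref{sec:back}, we prove the main result in Section \ref{sec:cond}. Section \ref{sec:analysis} treats small action sets and finite samples. Section \ref{sec:examples} gives the lower bounds, and Section \ref{sec:conc} lists what remains open. The lemmas are proved in the appendix.

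\section{Related Work}\label{sec:related}
\citet{cao} characterized exact identifiability in entropy-regularized IRL and remarked that stability depends on the conditioning of the resulting system. \citet{rolland} put the criterion in rank form and checked it numerically on random matrices and gridworlds. \citet{sk} bounded the transfer error by a principal angle between the experts' shaping subspaces. \citet{villin} study an active version of the problem. Here the environments are passive and there are at most two of them, and our aim is to bound the conditioning itself.

Lower bounds on sample covariance matrices at constant oversampling are known for identically distributed rows \citep{sv,oliveira,mourtada}. \citet{nie} allows different distributions, but at constant oversampling he needs every direction to be detected by a constant fraction of the rows. In a maze, a function supported on one state is detected from at most $d$ of the $n$ states. Matrix Chernoff bounds \citep{tropp} allow such rows, at the price of a factor $\log n$ in the number of samples. \citet{mss} remove the logarithm, but their conclusion holds only with positive probability. Theorem \ref{thm:inverse} removes it for the typical sample.

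Several of our tools are borrowed. The ratio of an expected adjugate to an expected determinant, and its use with conditional expectations, come from volume sampling \citep{ab,nst}. Lemma \ref{lem:barrier} is a variant of the barrier argument of \citet{mss}. Lowering weights to cap leverage scores appears in \citet{cohen}; the new part of Lemma \ref{lem:balance} is the resistance bound. Theorem \ref{thm:few} uses a localized, multiscale form of the net argument for tall matrices \citep{lprt}.

\section{Backgrounds and Notation}\label{sec:back}
\subsection{Markov Decision Process}
The state space $\cS$ has $n\ge2$ elements, the actions are $1,\dots,m$, and $\gamma\in(0,1)$ is the discount factor. Put $H=1/(1-\gamma)$ and $P_af(s)=\sum_tp(t|s,a)f(t)$. The expert maximizes the entropy-regularized return with temperature one. Its policy $\pi$ and value function $V$ are the unique pair satisfying
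\begin{equation}\label{eq:bellman}
\log\pi(a|s)=r(s,a)+\gamma P_aV(s)-V(s);
\end{equation}
see \citet[Theorem 1]{cao}.

An \emph{obstacle pattern} assigns to each state a set $\cN_s\ni s$ of possible successors. We always assume that every state can be reached from every other. Write $d_s=|\cN_s|$ and $d=\max_sd_s$. The pattern is \emph{two-way} if $t\in\cN_s$ implies $s\in\cN_t$. This restricts only the support of the transitions. Under the \emph{flat Dirichlet prior}, the rows $p(\cdot|s,a)$ are independent and uniform on the probability simplex over $\cN_s$.

\subsection{Inverse Reinforcement Learning}
We treat two settings together, indexed by the number $q$ of experts.
\begin{itemize}
\item $q=1$: there is one expert, and the reward depends only on the state, as in AIRL.
\item $q=2$: two experts share a reward $r(s,a)$. Their kernels $p^1,p^2$ are drawn independently on the same pattern.
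\end{itemize}
Following \citet{sk}, we call $\hat r$ \emph{$\varepsilon$-transferable} if, under every transition kernel and from every state, the optimal policy for $\hat r$ loses at most $\varepsilon$ of regularized value under $r$. Writing $\osc$ for maximum minus minimum, this holds whenever $\osc(\hat r-r)\le\varepsilon/H$.

\subsection{Notation on Random Matrix Theory}
We write $\preceq$ for the positive semidefinite order and $\adj$ for the adjugate. Log-concave laws may be supported on affine subspaces. They include uniform laws on simplices and are closed under products and linear maps. The letters $c,C$ denote positive absolute constants, and $c_\gamma,C_\gamma$ may depend on $\gamma$.

Fix a root $o\in\cS$. Let $\Pi_s$ be the orthogonal projection of $\R^{\cS}$ onto the functions that are supported on $\cN_s$ and sum to zero. Let $\Pi_s^\circ$ be $\Pi_s$ with row and column $o$ deleted. For weights $x\in(0,1]^{\cS}$, define
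\[
L=\sum_sx_s\Pi_s^\circ,\qquad \ell_s=x_s\tr(\Pi_s^\circ L^{-1}),\qquad R=\max_{t\ne o}(L^{-1})_{tt}.
\]
The matrix $L$ is positive definite by connectivity. We call $\ell_s$ the \emph{leverage} of $s$ and $R$ the \emph{resistance}.

\section{Transferability Condition on Environment Dynamics}\label{sec:cond}
Subtracting \eqref{eq:bellman} for two actions eliminates a state-only reward. For $q=2$ one first subtracts the equations of the two experts. This leads to the following quantity.

\begin{definition}[Transfer condition number]
For $f=(f^1,\dots,f^q):\cS\to\R^q$, let $\osc f=\max_i\osc f^i$ and
\[
\Gamma_s(f)=\max_{a,b}\Big|\sum_{i=1}^q(P^i_a-P^i_b)f^i(s)\Big|,\qquad \Gamma(f)=\max_s\Gamma_s(f),\qquad
\cK_q=\sup_{\osc f>0}\frac{\osc f}{\Gamma(f)}.
\]
\end{definition}
Since $\Gamma(f)\le q\osc f$, we have $\cK_q\in[1/2,\infty]$. The condition $\cK_1<\infty$ is the exact identifiability criterion of \citet{cao}; see \citet[Corollary 2 and the remark after it]{rolland}.

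\begin{remark}
\citet{zzz} use the condition $\operatorname{rank}(\mathbf P-I)=n-1$, where $\mathbf P$ is the expert's state transition matrix. We cannot use it, because it is neither sufficient nor necessary. If all actions share one positive kernel, the condition holds, yet every state-only reward produces the uniform policy. Conversely, take three states, two of them absorbing, and let three actions lead from the third state to the three states deterministically. Then $\cK_1=1$ and $\operatorname{rank}(\mathbf P-I)=n-2$.
\end{remark}

\subsection{Uninformative Prior}
We begin with a general inequality. It handles the prior without obstacles directly, and it reduces every other pattern to a choice of weights. The absolute constant $k_0$ is that of Lemma \ref{lem:best} below.

\begin{theorem}\label{thm:inverse}
Let $(\mu_s)$ be finitely many log-concave laws on $\R^N$ with second moment matrices $\Sigma_s$. Suppose that $\Sigma=\sum_s\Sigma_s$ is invertible and that $\tr(\Sigma_s\Sigma^{-1})\le\ell$ for all $s$, where $\ell\ge1$ is an integer. Draw $X_{s,1},\dots,X_{s,k}\sim\mu_s$, all independent, and let $M=\sum_{s,j}X_{s,j}X_{s,j}^\top$. If $k\ge3k_0\ell$, then $M$ is almost surely invertible and:
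\begin{enumerate}
\item $(\E M)^{-1}\preceq\E M^{-1}\preceq4k_0(\E M)^{-1}$;
\item $\PP(M\not\succeq\xi\,\E M)\le N(4k_0\xi)^{\lfloor k/(3k_0\ell)\rfloor}$ for every $\xi>0$.
\end{enumerate}
\end{theorem}

The factor $N$ cannot be dropped from statement 2, since $M$ may be diagonal with independent $\chi^2_k$ entries. The proof uses two lemmas.

\begin{lemma}\label{lem:best}
There is an absolute integer $k_0$ with the following property. Let $X,X_1,\dots,X_{k_0}$ be i.i.d.\ log-concave vectors. Let $F,Z$ be nonnegative polynomials of degree at most two, with $\E Z(X)>0$. Then $Z(X)>0$ almost surely, and
\[
\E\min_{j\le k_0}\frac{F(X_j)}{Z(X_j)}\le\frac{\E F(X)}{\E Z(X)}.
\]
\end{lemma}

\begin{lemma}\label{lem:barrier}
Let $Y_1,\dots,Y_K$ be independent random vectors with $\sum_i\E Y_iY_i^\top=I$ and $\E\|Y_i\|^2\le1/3$. Then $A=\sum_iY_iY_i^\top$ satisfies $\E\det A>0$ and $\E\adj A\preceq2(\E\det A)I$.
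\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:inverse}]
After a linear change of variables, $\Sigma=I$ and $\E M=kI$. The lower bound in statement 1 is Jensen's inequality.

Let $b=\lfloor k/k_0\rfloor\ge3\ell$. From the samples of each $\mu_s$, form $b$ disjoint batches of size $k_0$. Number all the batches $1,\dots,K$. Let $Y_1,\dots,Y_K$ be independent auxiliary vectors, with $Y_i$ distributed as a member of batch $i$. Fix a unit vector $v$. For deterministic $B\succeq0$, define
\[
Z_i(B)=\E\det\Big(B+\sum_{j>i}Y_jY_j^\top\Big),\qquad
F_i(B)=\E\,v^\top\adj\Big(B+\sum_{j>i}Y_jY_j^\top\Big)v .
\]
Lemma \ref{lem:barrier}, applied to the vectors $Y_i/\sqrt b$, gives $Z_0(0)>0$ and $F_0(0)/Z_0(0)\le2/b$.

Every minor is affine under a rank-one update. Hence $y\mapsto Z_i(B+yy^\top)$ and $y\mapsto F_i(B+yy^\top)$ are nonnegative polynomials of degree at most two. Their means at $y=Y_i$ are $Z_{i-1}(B)$ and $F_{i-1}(B)$.

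Set $B_0=0$ and $B_i=B_{i-1}+yy^\top$, where $y$ is the member of batch $i$ that minimizes $F_i(B_i)/Z_i(B_i)$. Batch $i$ is independent of $B_{i-1}$. By Lemma \ref{lem:best} and induction, $Z_i(B_i)>0$ almost surely and $F_i(B_i)/Z_i(B_i)$ is a supermartingale. Its last value is $v^\top B_K^{-1}v$. Since $B_K\preceq M$,
\begin{equation}\label{eq:2b}
\E\,v^\top M^{-1}v\le 2/b\le4k_0/k .
\end{equation}
The selection depends on $v$, but $M$ does not. This proves statement 1.

For statement 2, let $k_1=3k_0\ell$ and $J=\lfloor k/k_1\rfloor$. Form $J$ independent Gram matrices, each from $k_1$ samples of every law, and divide them by $k_1$. Call the results $M_1,\dots,M_J$. Then $M/k\succeq(2J)^{-1}\sum_jM_j$, and $\E M_j^{-1}\preceq2k_0I$ by the first inequality in \eqref{eq:2b}. As $e^{-y}\le1/(ey)$, we have $\E e^{-\theta M_j}\preceq\frac{2k_0}{e\theta}I$ for $\theta>0$. The matrix Laplace transform bound \citep[Theorem 3.6]{tropp} gives
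\[
\PP\Big(\lambda_{\min}\Big(\sum_jM_j\Big)\le2J\xi\Big)\le e^{2\theta J\xi}\tr\exp\Big(\sum_j\log\E e^{-\theta M_j}\Big)\le Ne^{2\theta J\xi}\Big(\frac{2k_0}{e\theta}\Big)^J .
\]
Take $\theta=1/(2\xi)$.
\end{proof}

\begin{proposition}\label{prop:weights}
Suppose that some weights $x\in(0,1]^{\cS}$ have resistance $R$ and all leverages at most an integer $\ell$. Under the flat Dirichlet prior, for $q\in\{1,2\}$, $m\ge12k_0\ell$ and $\tau>0$,
\[
\PP\big(\cK_q>\tau d\sqrt{nR}\big)\le2n\,(16k_0/\tau^2)^{\lfloor m/(12k_0\ell)\rfloor}.
\]
\end{proposition}

\begin{proof}
The row $p(\cdot|s,a)$ has covariance $\Pi_s/(d_s(d_s+1))$. Let $k=\lfloor m/2\rfloor$ and $\beta_s^2=x_sd_s(d_s+1)/2\le d^2$. For $j\le k$, put
\[
X_{s,j}=\beta_s\big(p^i(t|s,2j-1)-p^i(t|s,2j)\big)_{i\le q,\ t\ne o}\in\R^{q(n-1)}.
\]
These vectors are independent and log-concave. The second moment of $X_{s,j}$ is the direct sum of $q$ copies of $x_s\Pi_s^\circ$. Apply Theorem \ref{thm:inverse} with $2\ell$ in place of $\ell$ and with $\xi=4/\tau^2$. Outside an event of the stated probability, every $f$ with $f(o)=0$ satisfies
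\[
\xi k\sum_i(f^i)^\top Lf^i\le\sum_{s,j}\langle X_{s,j},f\rangle^2\le nkd^2\,\Gamma(f)^2 .
\]
By Cauchy--Schwarz, $f^i(t)^2\le R\,(f^i)^\top Lf^i$. Hence $(\osc f)^2\le4Rnd^2\Gamma(f)^2/\xi$. Adding a constant to $f$ changes neither side.
\end{proof}

Without obstacles, $x\equiv1$ gives $\ell_s=(n-1)/n$ and $R=2/n$, so the proposition applies with $\ell=1$. The leverages have the same value on every vertex-transitive pattern.

\subsection{Informative Prior}
On a general pattern, equal weights can give leverages of order $n$. Lowering the weight of an overloaded state moves its load to other states, whose weights may then have to be lowered further. The next lemma shows that on two-way patterns this cascade has polynomial cost.

\begin{lemma}\label{lem:balance}
Every two-way pattern admits weights $x\in(0,1]^{\cS}$ with $\max_s\ell_s\le25$ and $R\le8n^2$.
\end{lemma}

\begin{theorem}\label{thm:main}
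There are absolute constants $m_0$ and $C$ such that the following holds. For every two-way pattern, $q\in\{1,2\}$, $m\ge m_0$ and $\tau>0$, under the flat Dirichlet prior,
\[
\PP\big(\cK_q>\tau\,d\,n^{3/2}\big)\le2n\,(C/\tau^2)^{\lfloor m/m_0\rfloor}.
\]
In particular, for $\delta\in(0,1)$, we have $\cK_q\le\sqrt{2C/\delta}\;d\,n^2$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Proposition \ref{prop:weights} to the weights of Lemma \ref{lem:balance}. This gives the first bound with $m_0=300k_0$ and $C=128k_0$. For the second, take $\tau^2=2Cn/\delta$.
\end{proof}

\section{Reward Transferability Analysis}\label{sec:analysis}
\subsection{How Many Actions Are Needed?}
The constant $m_0$ is large. We now show that, at bounded degree, one more measurement than unknown per state is enough. This holds for a much wider class of priors.

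Call a prior \emph{$\alpha$-spread}, where $\alpha\ge1$, if the rows $p^i(\cdot|s,a)$ are independent, are supported on $\cN_s$, and satisfy
\[
\PP\big(|P^i_ag(s)-u|\le t\big)\le\alpha t/\osc(g|_{\cN_s})
\]
for all $u\in\R$, all $t>0$ and all $g$ that are nonconstant on $\cN_s$. Under the flat Dirichlet prior, $P_ag(s)$ is log-concave with standard deviation at least $\osc(g|_{\cN_s})/(2d)$. A log-concave density on $\R$ is bounded by the reciprocal of its standard deviation, so this prior is $4d$-spread. Likewise, mixing any fixed kernel on the pattern with a proportion $\sigma$ of flat Dirichlet noise gives a $(4d/\sigma)$-spread prior.

\begin{theorem}\label{thm:few}
Let the prior be $\alpha$-spread, $q\in\{1,2\}$, $m\ge q+2$ and $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item On a two-way pattern, $\cK_q\le\delta^{-2}n^{C\log(\alpha d)}$.
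\item On any pattern, $\cK_q\le(\alpha n/\delta)^{C\log n}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:few}]
For $g$ with values in $\R^q$, let $\omega_s(g)=\osc(g|_{\cN_s})$. Choose a coordinate $i$ attaining this oscillation, and condition on all rows at $s$ except $p^i(\cdot|s,a)$ for $2\le a\le q+2$. This gives, for fixed $g$,
\begin{equation}\label{eq:small}
\PP(\Gamma_s(g)\le t)\le(\alpha t/\omega_s(g))^{q+1}.
\end{equation}
These events are independent over $s$. Let $C_1=\sum_{j\in\mathbb Z^q}\max(1,\|j\|_\infty)^{-q-1/2}<\infty$.

\emph{Statement 1: a union bound.} A \emph{cluster} is a pair $(W,g)$, where $W\subseteq\cS$ is nonempty and connected, and $g:\bigcup_{s\in W}\cN_s\to\mathbb Z^q$ is taken modulo constants. We require, for each $s\in W$, that $\omega_s(g)\ge1$ and that $g(t)=g(s)$ for all $t\in\cN_s\setminus W$.

Given $W$ and a rooted spanning tree of $W$, the function $g$ is determined by its increments from each state to its parent. The increment at $s$ has sup norm at most $\omega_s(g)$. Therefore
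\[
\sum_g\prod_{s\in W}\omega_s(g)^{-q-1/2}\le C_1^{|W|}.
\]
There are at most $nd^{2w}$ connected sets of size $w$. Put $\Theta=(n/\delta)^2$ and $\Lambda=(2C_1(3\alpha)^3d^2)^2$. By \eqref{eq:small}, with failure probability at most
\[
\sum_{w\ge1}nd^{2w}(3\alpha)^{3w}C_1^w(\Theta\Lambda^w)^{-1/2}=\delta,
\]
every cluster with $\max_{s\in W}\Gamma_s(g)\le3$ satisfies
\begin{equation}\label{eq:cluster}
\prod_{s\in W}\omega_s(g)\le\Theta\Lambda^{|W|}.
\end{equation}
Fix kernels with this property.

\emph{Statement 1: growth across scales.} Normalize $f$ so that $\max_s\omega_s(f)=\omega_{s_0}(f)=1$. Then $\osc f\le n$. For $\theta\in\R$ and an integer $k\ge0$, let $g_k=\lfloor2^k(f+\theta)\rfloor$, coordinatewise. We have $\omega_s(g_k)\ge\lfloor2^k\omega_s(f)\rfloor$. Let $W_k(\theta)$ be the connected component of $s_0$ in $\{s:\omega_s(g_k)\ge1\}$. These sets increase with $k$, and $W_k$ has period $2^{-k}$ in $\theta$.

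If $s\in W_k$ and $t\in\cN_s\setminus W_k$, then $g_k$ is constant on $\cN_t$, which contains $s$. So $(W_k,g_k)$ is a cluster. If $2^k\Gamma(f)\le1$, then $\Gamma(g_k)\le1+q\le3$, and \eqref{eq:cluster} applies.

Let $a_k$ be the mean of $|W_k(\theta)|$ for $\theta$ uniform on $[0,1)$. Set $l=\lceil8\log_2\Lambda\rceil$ and $k'=k+5+l$. We claim that
\begin{equation}\label{eq:growth}
a_{k'}\ge4a_k\qquad\text{whenever }2^k\ge\Theta\text{ and }2^{k'}\Gamma(f)\le1 .
\end{equation}
Call $s$ \emph{steep} if $\omega_s(f)\ge2^{-k-5}$. A steep state has $\omega_s(g_{k'})\ge2^l$, and $\omega_{s_0}(g_{k'})\ge\Theta2^l$. By \eqref{eq:cluster}, the number of steep states in $W_{k'}$, and hence in $W_k$, is at most $|W_{k'}|/8$.

Now let $s$ be a state that is not steep. The $32$ shifts $\theta+j2^{-k-5}$, $0\le j<32$, all give the same set $W_{k+5}$. Each coordinate of $g_k$ is nonconstant on $\cN_s$ for at most one of them. Averaging gives $\PP_\theta(s\in W_k)\le\frac1{16}\PP_\theta(s\in W_{k+5})$. Adding the two contributions, $a_k\le(\frac18+\frac1{16})a_{k'}$, which proves \eqref{eq:growth}.

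Since $1\le a_k\le n$, inequality \eqref{eq:growth} can be iterated at most $\log_4n$ times. Hence
\[
\log_2(1/\Gamma(f))\le\lceil\log_2\Theta\rceil+(l+5)(\log_4n+1),
\]
and statement 1 follows.

\emph{Statement 2.} Choose parents $s^+\in\cN_s$, for $s\ne o$, forming a tree directed to $o$. A function $g:\cS\to\mathbb Z^q$ with $g(o)=0$ is determined by its increments $j_s=g(s)-g(s^+)$, and $\|j_s\|_\infty\le\omega_s(g)$. Let $W=\{s:j_s\ne0\}$. There are at most $n^w$ choices of $W$ with $|W|=w$. Repeat the union bound with $\Lambda=(2C_1n(4\alpha n)^3/\delta)^2$. With probability at least $1-\delta$, every such $g$ with $\Gamma(g)\le4n$ has $\prod_{s\in W}\|j_s\|_\infty\le\Lambda^{|W|}$.

Normalize $f$ so that $f(o)=0$ and its largest increment has sup norm $1$. Then $\osc f\le n$. Let $U(h)$ count the increments of norm at least $h$. For a positive $h\ge\Gamma(f)$, round the increments of $f/h$ toward zero to obtain $g$. Then $\|g-f/h\|_\infty\le n-1$, so $\Gamma(g)\le4n$. Also $|W|=U(h)$. The product bound gives $U(2\Lambda^2h)\le U(h)/2$. Since $U(1)\ge1$ and $U<n$, we conclude that $\Gamma(f)>(2\Lambda^2)^{-\lceil\log_2n\rceil}$.
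\end{proof}

\subsection{Transfer from Finitely Many Demonstrations}
Suppose that $r$ takes values in $[0,1]$ and that the kernels are unknown. For each expert $i$ and each state $s$, we observe $T$ independent pairs $(a,s')$ with $a\sim\pi^i(\cdot|s)$ and $s'\sim p^i(\cdot|s,a)$. Algorithm \ref{alg} solves one linear feasibility problem.

\begin{algorithm}[htbp]
\caption{Reward recovery with unobserved transitions}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the demonstrations and a tolerance $\eta$.
\STATE Compute the empirical policies $\hat\pi^i$ and kernels $\hat p^i$.
\STATE Find $\hat r$ (state-only if $q=1$) and $\hat V^i\in[0,H]^{\cS}$ such that, for all $i,s,a$,
\[
\big|\log\hat\pi^i(a|s)-\hat r(s,a)-\gamma\hat P^i_a\hat V^i(s)+\hat V^i(s)\big|\le2H\eta .
\]
\STATE \textbf{Output:} $\hat r$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:samples}
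Fix the kernels, and let $\varepsilon,\delta\in(0,1)$.
\begin{enumerate}
\item Let $\kappa\ge\cK_q$, $\eta=\gamma\varepsilon/(48H^2\kappa)$ and $T\ge C_\gamma m(d+\log(nm/\delta))\kappa^2/\varepsilon^2$. With probability at least $1-\delta$, Algorithm \ref{alg} returns an $\varepsilon$-transferable reward.
\item Let $q=1$, $\cK_1\ge4H$ and $\varepsilon\le c_\gamma/m^2$. A learner that, for every $r$, returns an $\varepsilon$-transferable reward with probability at least $3/4$ needs a total budget of at least $16\cK_1^2$ pairs. This holds even if it knows $p$ and chooses the states adaptively.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $V^i-H\log m\in[0,H]^{\cS}$, and therefore $\pi^i\ge e^{-H}/m$. Apply the multiplicative Chernoff bound to the action counts, and Hoeffding's inequality to each subset of $\cN_s$. With probability at least $1-\delta$, we get $|\log\hat\pi^i-\log\pi^i|\le\eta$ and $\|\hat p^i(\cdot|s,a)-p^i(\cdot|s,a)\|_1\le\eta$ everywhere.

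On this event, $\hat r=r-\log m$ and $\hat V^i=V^i-H\log m$ are feasible. For any feasible point, the errors $f^i=\hat V^i-V^i$ satisfy
\[
|(\hat r-r)(s,a)+\gamma P^i_af^i(s)-f^i(s)|\le4H\eta .
\]
Taking differences gives $\gamma\Gamma(f^1)\le8H\eta$ if $q=1$, and $\gamma\Gamma(f^1,-f^2)\le16H\eta$ if $q=2$. Hence
\[
\osc(\hat r-r)\le8H\eta+2\osc f^1\le48H\kappa\eta/\gamma=\varepsilon/H .
\]

For statement 2, compactness gives $f$ with $\osc f=1/4$ and $\Gamma(f)=1/(4\cK_1)$. Define
\[
r_\pm=\pm f-\log\sum_a\exp(\pm\gamma P_af),
\]
shifted by constants into $[0,1]$. By \eqref{eq:bellman}, the experts are $\pi_\pm(a|s)\propto\exp(\pm\gamma P_af(s))$. By Hoeffding's lemma, their Kullback--Leibler (KL) divergence at any state is at most $\Gamma(f)^2/2=1/(32\cK_1^2)$. By the chain rule and Pinsker's inequality, distinguishing them with probability $3/4$ takes at least $16\cK_1^2$ pairs.

It remains to check that a transferable reward distinguishes them. Let $s_1$ maximize $f$ and let $s_2$ minimize it. Then
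\[
\pm(r_\pm(s_1)-r_\pm(s_2))\ge\frac{1-\gamma}4-2\Gamma(f)\ge\frac{1-\gamma}8 .
\]
Consider the target dynamics in which action $1$ always leads to $s_1$ and every other action leads to $s_2$. There the optimal policy for a state-only reward $r$ plays action $1$ with odds $e^{\gamma(r(s_1)-r(s_2))}/(m-1)$. The optimal policies for $r_+$ and $r_-$ therefore differ by at least $c_\gamma/m$ in total variation. The loss of a policy at a state is at least its KL divergence there from the optimal policy. By Pinsker's inequality, no policy is $\varepsilon$-optimal for both rewards.
\end{proof}

Combining Theorem \ref{thm:main} with Proposition \ref{prop:samples}, on every two-way pattern with $m\ge m_0$,
\[
T=C_\gamma\,m\big(d+\log(nm/\delta)\big)\frac{d^2n^4}{\delta\varepsilon^2}
\]
demonstrations per state and expert give transfer to all dynamics with probability at least $1-2\delta$. The event on the kernels does not depend on the reward.

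\section{Examples}\label{sec:examples}
The next theorem shows that a third action and two-way passages are both needed. By Proposition \ref{prop:samples}, its bounds are also lower bounds on the number of samples.

\begin{theorem}\label{thm:lower}
Let $q=1$ and use the flat Dirichlet prior.
\begin{enumerate}
\item Let $m=2$, $\cS=\{1,\dots,n\}$ and $\cN_s=\{s-1,s,s+1\}\cap\cS$. Then $\cK_1<\infty$ almost surely. However, for each $\delta>0$ there is $c_\delta>0$ such that $\PP(\cK_1\ge e^{c_\delta\sqrt n})\ge1-\delta$ for all large $n$.
\item For all $m\ge2$ and $J\ge1$ there is a pattern with $(2m)^{2J}\le n\le2(2m)^{2J}$ such that $\PP(\cK_1\ge n^{J/5-1/2})\to1$ as $J\to\infty$, uniformly in $m$.
\end{enumerate}
\end{theorem}

The second bound is $\exp(\Omega(\log^2n/\log m))$. For fixed $m\ge3$ it matches statement 2 of Theorem \ref{thm:few}. It remains superpolynomial even with $n^{o(1)}$ actions.

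\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Statement 1.} Put $u_s=f(s+1)-f(s)$. Let $\zeta_s^\pm=p(s\pm1|s,1)-p(s\pm1|s,2)$. At interior states, $\Gamma_s(f)=|\zeta_s^+u_s-\zeta_s^-u_{s-1}|$. At the ends, $\Gamma_1(f)=|\zeta_1^+u_1|$ and $\Gamma_n(f)=|\zeta_n^-u_{n-1}|$. Almost surely, $\Gamma(f)=0$ forces $u=0$, so $\cK_1<\infty$.

Now take $u_1=1$ and $u_s=u_{s-1}\zeta_s^-/\zeta_s^+$. Only the ends contribute to $\Gamma(f)$, so
\[
\log\cK_1\ge\max_s\log|u_s|-\max(0,\log|u_{n-1}|).
\]
The variables $\zeta_s^+$ and $\zeta_s^-$ are exchangeable and bounded, and they have bounded densities. Thus $\log|u_s|$ is a symmetric random walk whose steps have finite positive variance. By Donsker's theorem, the right side divided by $\sqrt n$ converges in law to a positive multiple of $\max_{t\le1}B_t-\max(0,B_1)$, where $B$ is a Brownian motion. This limit is almost surely positive.

\emph{Statement 2.} The states are a vertex $z$ and layers $U_J,\dots,U_{2J}$ with $|U_j|=(2m)^j$. Besides staying in place, one can move from $z$ to any state of $U_J$, from any state of $U_j$ to any state of $U_{j+1}$, and from $U_{2J}$ to $z$.

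Write each row $p(\cdot|s,a)$ as the normalization of independent standard exponentials $y_{s,a,t}$. There are at most $n^3$ of these, so all are at most $4\log n$ with probability at least $1-1/n$. For $j<2J$, the matrix $(y_{s,a,t})$ with rows $(s,a)$, $s\in U_j$, and columns $t\in U_{j+1}$ has size $m|U_j|\times2m|U_j|$. By \citet[Theorem 1]{tikh}, for large $k$, a $k\times2k$ matrix with i.i.d.\ standard exponential entries has smallest singular value at least $c\sqrt k$ with probability at least $1-e^{-ck}$. All these events hold together with probability tending to one.

Set $f(z)=0$. On $U_J$, let $f$ be a unit vector with $P_af(z)=0$ for all $a$; it exists because $|U_J|>m$. Given $f$ on $U_j$, define it on $U_{j+1}$ as the least-norm solution of
\[
\sum_{t\in U_{j+1}}y_{s,a,t}f(t)=-y_{s,a,s}f(s)\qquad(s\in U_j,\ 1\le a\le m).
\]
Since $|U_j|\ge\sqrt{n/2}$, for large $n$ we have
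\[
\|f|_{U_{j+1}}\|\le\frac{4\sqrt m\log n}{c\sqrt{m|U_j|}}\,\|f|_{U_j}\|\le n^{-1/5}\|f|_{U_j}\| .
\]
By construction, $P_af(s)=0$ for every $s\notin U_{2J}$. Hence $\Gamma(f)\le\|f|_{U_{2J}}\|\le n^{-J/5}$, while $\osc f\ge n^{-1/2}$.
\end{proof}

\section{Conclusion}\label{sec:conc}
Under the flat Dirichlet prior, no arrangement of two-way obstacles prevents polynomially robust reward transfer once the number of actions exceeds an absolute constant. This holds for one expert with a state-only reward and for two experts with a state-action reward. Exact identifiability alone does not give this conclusion, as the corridor with two actions and the layered one-way maze show.

Two questions remain. First, we do not know whether three actions give a polynomial bound on all two-way patterns; at unbounded degree Theorem \ref{thm:few} gives only $n^{O(\log d)}$. Second, our guarantees concern the information in the demonstrations and are attained by Algorithm \ref{alg}. Whether the adversarial training of AIRL attains them is a separate problem.

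\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:best}]
We use the following case of \citet[Theorem 8]{cw}. If $X$ is log-concave and $W$ is a polynomial of degree at most two with $\E W(X)^2=1$, then $\PP(|W(X)|\le\epsilon)\le C\sqrt\epsilon$ for all $\epsilon>0$.

We omit the argument $X$ and normalize $\E Z=1$. Then $\E Z^2\ge1$, so $\PP(Z\le\epsilon)\le C\sqrt\epsilon$, and $Z>0$ almost surely. The case $\E F=0$ is trivial, so normalize $\E F=1$. The case $F=Z$ almost surely is also trivial. Otherwise write $F-Z=\sigma W$ with $\sigma>0$, $\E W=0$ and $\E W^2=1$. With $Q=W/Z$ we have $F/Z=1+\sigma Q$. It suffices to show that $\E\min_{j\le k_0}Q_j\le0$ for independent copies $Q_j$.

The cited inequality gives $\E W_-=\frac12\E|W|\ge c_1$ for an absolute $c_1\in(0,1)$. By Paley--Zygmund, $\PP(W\le-c_1/2)\ge c_1^2/4$. By Markov, $\PP(Z>8/c_1^2)\le c_1^2/8$. Hence $\PP(Q\le-c_2)\ge c_2$ with $c_2=c_1^3/16$. Moreover,
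\[
\PP(Q>t)\le\PP(W>t^{1/3})+\PP(Z<t^{-2/3})\le C't^{-1/3}\qquad(t>0).
\]
Therefore
\[
\E\min_{j\le k}Q_j\le\int_0^\infty\min(1-c_2,\,C't^{-1/3})^k\,dt-c_2\big(1-(1-c_2)^k\big).
\]
The right side depends only on $k$, and it tends to $-c_2$ by dominated convergence.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:barrier}]
A real polynomial is \emph{stable} if it has no zero with all imaginary parts positive. A real point $z$ is \emph{above the roots} of $h$ if $h>0$ on $z+[0,\infty)^{K+1}$. Write $\Phi^j_h=\partial_jh/h$. We use these facts from \citet{mss}.
\begin{itemize}
\item For $A_i\succeq0$, the polynomial $\det\sum_iz_iA_i$ is stable or zero. Applying $1-\partial_i$, or setting a variable to a real number, preserves this property (Proposition 3.6, Corollary 3.8, Proposition 3.9). So does $1+\partial_i$, by the substitution $z\mapsto-z$.
\item Above the roots of a stable $h$, each $\Phi_h^j$ is nonincreasing and convex in every coordinate (Lemma 5.7).
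\end{itemize}

Fix a unit vector $v$, and let $A_i=\E Y_iY_i^\top$. Define
\[
h_0(z)=\det\Big(z_0vv^\top+\sum_{i=1}^Kz_iA_i\Big),\qquad h_i=(1+\partial_i)h_{i-1}.
\]
For any matrix $B$, we have $\E\det(B+Y_iY_i^\top)=(1+\partial_y)\det(B+yA_i)|_{y=0}$. Iterating gives
\[
h_K(z_0,0,\dots,0)=\E\det(A+z_0vv^\top)=\E\det A+z_0\,v^\top(\E\adj A)v .
\]
Let $z^{(i)}$ have coordinates $0,\dots,i$ equal to $0$ and all others equal to $1/2$. The point $z^{(0)}$ is above the roots of $h_0$. At this point $\Phi^0_{h_0}=2$, and $\Phi^j_{h_0}=2\tr A_j\le2/3$ for $j\ge1$. We show by induction that $z^{(i)}$ is above the roots of $h_i$ and that $\Phi^j_{h_i}(z^{(i)})$ is nonincreasing in $i$ for every $j$. The case $i=K$, $j=0$ is the lemma.

Write $h=h_{i-1}$, $z=z^{(i-1)}$ and $z'=z^{(i)}=z-e_i/2$. For a vector $w\ge0$, the polynomial $y\mapsto h(z+w+ye_i)$ is real-rooted and positive on $[0,\infty)$. It therefore equals $h(z+w)\prod_l(1+\lambda_ly)$, where $\lambda_l>0$ and
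\[
\sum_l\lambda_l=\Phi_h^i(z+w)\le\Phi^i_h(z)\le2/3 .
\]
So it is positive and nondecreasing on $[-1/2,\infty)$. Hence $z'$ is above the roots of both $h$ and $h_i$. Taking $w=0$ gives $0\le\Phi_h^i(z')=\sum_l\lambda_l/(1-\lambda_l/2)\le1$. Since $h_i=h\,(1+\Phi_h^i)$ and $\partial_j\Phi_h^i=\partial_i\Phi_h^j\le0$,
\[
\Phi^j_{h_i}(z')=\Phi_h^j(z')+\frac{\partial_i\Phi_h^j(z')}{1+\Phi_h^i(z')}\le\Phi_h^j(z')+\tfrac12\partial_i\Phi_h^j(z')\le\Phi_h^j(z).
\]
The last step is convexity.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:balance}]
\emph{Step 1: the weights.} For $t\in\cN_s$ we have $\Pi_s\succeq\frac12(e_s-e_t)(e_s-e_t)^\top$. Using a spanning tree rooted at $o$, we get $\det L\ge\prod_{s\ne o}(x_s/2)$. So the function
\[
\log\det L-25\sum_s\log x_s
\]
tends to infinity when any $x_s\to0$, and it has a minimizer in $(0,1]^{\cS}$. Its derivative in $\log x_s$ is $\ell_s-25$. At the minimizer, therefore,
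\begin{equation}\label{eq:kkt}
\ell_s\le25\ \text{ for all }s,\qquad \ell_s=25\ \text{ whenever }x_s<1 .
\end{equation}
Fix these weights and put $\rho_s=1/x_s$. It remains to bound $R$.

\emph{Step 2: an electrical network.} Add a node $s^*$ for each state $s$. Join $s^*$ to every $t\in\cN_s$ by an edge of conductance $x_s$. Because the pattern is two-way, the neighbors of a state $t$ are exactly the nodes $s^*$ with $s\in\cN_t$. The energy of a function $g$ on the nodes is
\[
\cE(g)=\sum_s\sum_{t\in\cN_s}x_s\,(g(t)-g(s^*))^2 .
\]
For a node $y$, let $v_y$ be the voltage of the unit current from $y$ to $o$, with $v_y(o)=0$ and $v_o\equiv0$. Let $D_y=v_y(y)-v_y$ be the voltage drop. We use three standard facts \citep[Chapters 2--3]{lp}: $v_y(z)=v_z(y)$; a voltage is largest at the source and smallest at the sink; and a unit current sends at most one unit through any edge. In particular $D_y\ge0$.

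For a state $t\ne o$, the value $v_t(s^*)$ is the mean of $v_t$ over $\cN_s$. It follows that $v_t=L^{-1}e_t$ on $\cS\setminus\{o\}$. Hence
\begin{equation}\label{eq:lev}
R=\max_tv_t(t),\qquad \ell_s=x_s\sum_{t\in\cN_s}D_t(s^*).
\end{equation}
Kirchhoff's law at the source gives
\begin{equation}\label{eq:kirch}
\sum_{s\in\cN_t}x_sD_t(s^*)\le1,\qquad\sum_{s\in\cN_t}D_{t^*}(s)=\rho_t .
\end{equation}
Since $\cE(v_s-v_{t^*})=D_s(t^*)+D_{t^*}(s)$, equations \eqref{eq:kkt}--\eqref{eq:kirch} imply
\begin{equation}\label{eq:sumres}
\sum_{s\in\cN_t}\cE(v_s-v_{t^*})=(\ell_t+1)\rho_t\le26\rho_t .
\end{equation}
Finally, let $u=\min(D_y,a)$ with $a\ge0$. Truncation is monotone and $1$-Lipschitz, so the associated bilinear form satisfies
\begin{equation}\label{eq:trunc}
\cE(u)\le\cE(u,D_y)=u(o)-u(y)\le a .
\end{equation}

For a state $t$ and $s\in\cN_t$, define
\[
\Delta_t=\max_{z\in\cN_t}D_t(z),\qquad w_{st}=x_s\min(D_t(s^*),\Delta_t),\qquad
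\varphi_t=\Big(\Delta_t^2+\rho_t\sum_{z\in\cN_t}\rho_zw_{zt}^2\Big)^{1/2}.
\]
We think of $w_{st}$ as a load placed by $t$ on $s$, and of $\varphi_t$ as the height of $t$. By \eqref{eq:kirch}, $\sum_{s\in\cN_t}w_{st}\le1$. Every $z\in\cN_t$ is joined to $t$ through $t^*$, so $\Delta_t\le2\rho_t$. Therefore
\begin{equation}\label{eq:phi}
\Delta_t^2\le\varphi_t^2\le\Delta_t^2+\rho_t\Delta_t\le6\rho_t^2 .
\end{equation}
We will show that every state with $x_s<1$ receives a large load, while no state places much load on states far higher than itself.

\emph{Step 3: the load received.} We claim that
\begin{equation}\label{eq:load}
\sum_{t\in\cN_s}w_{st}\ge\ell_s-1 .
\end{equation}
The function $g=v_s-v_{s^*}$ is the voltage of the unit current from $s$ to $s^*$. Its minimum is $g(s^*)\le g(o)=0$, and $x_s\sum_{t\in\cN_s}(g(t)-g(s^*))=1$. Let $t\in\cN_s$. Then $s\in\cN_t$, so by symmetry of the voltages
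\[
D_t(s^*)=D_t(s)+g(t)\le\Delta_t+\big(g(t)-g(s^*)\big).
\]
The last bracket is nonnegative. Hence $x_sD_t(s^*)\le w_{st}+x_s(g(t)-g(s^*))$. Summing over $t$ and using \eqref{eq:lev} proves \eqref{eq:load}.

\emph{Step 4: high neighbors have little conductance.} Fix a state $t$ and $\lambda>0$. Let $G_\lambda=\{s\in\cN_t:\varphi_s>\lambda\}$. We claim that
\begin{equation}\label{eq:weak}
\sum_{s\in G_\lambda}x_s\le\frac{168\rho_t+12\lambda}{\lambda^2}.
\end{equation}
Put $u=\min(D_{t^*},\rho_t+\lambda)$, and for $s\in\cN_t$ put $g_s=v_s-v_{t^*}$. For every node $y$,
\[
D_s(y)=\big(g_s(s)-g_s(y)\big)+\big(D_{t^*}(y)-D_{t^*}(s)\big).
\]
By \eqref{eq:kirch}, $u(s)=D_{t^*}(s)\le\rho_t$. So either $u(y)=D_{t^*}(y)$ or $u(y)-u(s)\ge\lambda$. In both cases,
\begin{equation}\label{eq:split}
\min(D_s(y),\lambda)\le|g_s(s)-g_s(y)|+|u(s)-u(y)| .
\end{equation}
Let $\cE_s$ be the energy on the edges incident to $s$ or to $s^*$, and let $b_s=\cE_s(g_s)^{1/2}+\cE_s(u)^{1/2}$.

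Suppose that $3\rho_sb_s^2\le\lambda^2$. For $y\in\cN_s\setminus\{s\}$, the path $s,s^*,y$ has resistance $2\rho_s$. By Cauchy--Schwarz, the right side of \eqref{eq:split} is at most $\sqrt{2\rho_s}\,b_s<\lambda$. Thus $\Delta_s\le\sqrt{2\rho_s}\,b_s<\lambda$. Next apply \eqref{eq:split} to the neighbors $y=z^*$ of $s$, where $z\in\cN_s$. Minkowski's inequality gives
\[
\sum_{z\in\cN_s}\rho_zw_{zs}^2=\sum_{z\in\cN_s}x_z\min(D_s(z^*),\Delta_s)^2\le b_s^2 .
\]
It follows that $\varphi_s^2\le3\rho_sb_s^2\le\lambda^2$, so $s\notin G_\lambda$.

Consequently, each $s\in G_\lambda$ satisfies $\lambda^2x_s<3b_s^2\le6(\cE(g_s)+\cE_s(u))$. Every edge is counted in at most two of the $\cE_s$, so \eqref{eq:trunc} gives $\sum_s\cE_s(u)\le2(\rho_t+\lambda)$. Together with \eqref{eq:sumres}, this proves \eqref{eq:weak}.

\emph{Step 5: the load sent.} If $\lambda\ge25\rho_t$, the right side of \eqref{eq:weak} is at most $25/\lambda$. Since $w_{st}\le x_s\varphi_t$, we get $\sum_{s\in G_\lambda}w_{st}\le25\varphi_t/\lambda$. If $\lambda<25\rho_t$, the right side of \eqref{eq:weak} is at most $625\rho_t/\lambda^2$, and Cauchy--Schwarz gives the same bound:
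\[
\sum_{s\in G_\lambda}w_{st}\le\Big(\sum_{s\in\cN_t}\rho_sw_{st}^2\Big)^{1/2}\Big(\sum_{s\in G_\lambda}x_s\Big)^{1/2}\le\frac{\varphi_t}{\sqrt{\rho_t}}\cdot\frac{25\sqrt{\rho_t}}{\lambda}.
\]
Integrating over $\lambda$,
\begin{equation}\label{eq:sent}
\sum_{s\in\cN_t}w_{st}\sqrt{\varphi_s}\le\int_0^\infty\min\Big(1,\frac{25\varphi_t}\lambda\Big)\frac{d\lambda}{2\sqrt\lambda}=10\sqrt{\varphi_t}.
\end{equation}

\emph{Step 6: the resistance.} Sum \eqref{eq:sent} over $t$, exchange the order of summation, and use \eqref{eq:kkt} and \eqref{eq:load}. This gives
\[
24\sum_{s:\,x_s<1}\sqrt{\varphi_s}\le10\sum_s\sqrt{\varphi_s}.
\]
By \eqref{eq:phi}, states with $x_s=1$ have $\varphi_s\le\sqrt6$. Hence
\[
\sum_s\sqrt{\varphi_s}\le\frac{12}7\sum_{s:\,x_s=1}\sqrt{\varphi_s}\le\frac{12}7\,6^{1/4}n,
\qquad\text{and so}\qquad\sum_s\Delta_s\le\Big(\sum_s\sqrt{\varphi_s}\Big)^2\le8n^2 .
\]
For $s\in\cN_t$ we have $v_t(t)\le v_t(s)+\Delta_t=v_s(t)+\Delta_t\le v_s(s)+\Delta_t$. Adding these inequalities along a simple path from $t$ to $o$ gives $v_t(t)\le\sum_s\Delta_s\le8n^2$.
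\end{proof}

\end{document}
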